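# Shotgun Policies Are Optimal Approximations for Team Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who deviate from a supervisor's reference policies may coordinate at run time, or they may use shotgun policies, in which every agent follows an independent stationary policy. Shotgun policies were introduced for tractability, with no guarantee relative to a coordinated team. We prove such a guarantee and show that no efficient method improves on it unless P = NP. We model the agents with finite Markov decision processes that have independent transitions, and we measure detectability by Kullback-Leibler divergence, as seen by a supervisor who observes the whole team. Suppose that at least one agent must reach a target with probability $\nu$. Then every centralized policy is matched by a shotgun policy that meets the same threshold and multiplies each agent's divergence by at most $1/(1-\nu)$. Approximating the centralized optimum within any smaller constant is NP-hard. If $k$ agents must succeed and $\nu\ge 4/5$, both statements hold with the factor $1/\Pr(Z=k-1)$, where $Z$ is the Poisson variable with $\Pr(Z\ge k)=\nu$. Finally, among monotone tasks, only these quorum tasks admit a finite factor.

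## 1 Introduction

An intruder who controls several components of a system can hide an attack in their ordinary randomness. Probine, Karabag, and Topcu [1] model this threat as team deception. A supervisor assigns each agent a reference policy in a Markov decision process (MDP). The agents want at least one of them to reach a target with probability $\nu$, while the Kullback-Leibler (KL) divergence of every agent from its reference stays small.

The approach of [1] restricts the agents to independent stationary policies, called shotgun policies, and finds the best ones by a line search over single-agent convex programs. The restriction avoids both communication and an exponentially large joint MDP. However, a real intruder need not respect it. For example, an agent who learns that a teammate has succeeded can stop deviating. A security analysis based on shotgun policies thus depends on two questions. How much less detectable can a coordinated team be? How much of that advantage can an efficient intruder obtain?

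We answer both questions exactly. We first show that coordination reduces detectability by a factor of at most $1/(1-\nu)$. The bound holds for all agents simultaneously, it does not relax the success threshold, and it does not depend on the number of agents or on their MDPs. We then show that approximating the centralized optimum within any smaller constant is NP-hard, where the number of agents is part of the input. Thus, unless P = NP, the line search of [1] has the best worst-case ratio of any polynomial-time algorithm, including algorithms that plan for unlimited communication.

We also study other couplings of the agents, a direction that [1] leaves open. For the task in which $k$ agents must succeed, we prove hardness below an explicit Poisson constant of order $\sqrt k$. Shotgun policies attain this constant for all $k$ when $\nu\ge4/5$, and for all sufficiently large $k$ when $\nu>1/2$. In the remaining cases, they attain it up to a factor that depends only on $\nu$. For every monotone task that is not such a quorum, the advantage of coordination is unbounded. For a task with just two targets, no constant-factor approximation exists unless P = NP.

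### 1.1 Related Work

Our results connect deception, coordination in MDPs, and the approximation of stochastic control problems.

**Deception and KL Divergence.** Karabag, Ornik, and Topcu [2] show that single-agent deceptive synthesis is a convex problem with stationary solutions. The closest work to ours is [1], which optimizes over shotgun policies and gives no bound relative to centralized policies. We use its algorithm without change for $k=1$. Our contributions are the guarantee and the matching hardness.

**Coordination in MDPs.** Decentralized control is NEXP-complete in general [3]. Jonáš et al. [4] consider independent MDPs and minimize the expected time until some agent reaches a target. They show that the exact coordinated problem is PSPACE-hard and that the advantage of coordination is unbounded, already for two agents. Bhustali et al. [5] study the cost of decentralization empirically in $k$-out-of-$n$ maintenance problems. In contrast, we obtain exact worst-case constants.

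**Bounds from Single-Agent Values.** The Whittle integral bounds the value of a collection of MDPs through their individual value functions [6,7]. Recent work uses related ideas to bound the loss of policies that fix local actions in advance [8,9]. Those policies still choose adaptively which MDP to advance, whereas shotgun policies make no joint decisions. Our Lemma 2 is a single-price variant of the Whittle bound, and its coordinate-wise proof resembles Marton's argument [10]. Poisson variables also arise as worst cases in static pricing [11].

**Hardness of Stochastic Control.** Restless bandits are PSPACE-hard [12], and the optimal online policy for stochastic matching is PSPACE-hard to approximate within some constant [13]. We locate an exact approximation threshold by a reduction from Label Cover [14–16].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Divergences and $\log$ use base 2. For $p\in[0,1]^n$, let $t_l(p)$ be the probability that independent Bernoulli variables with means $p_i$ have sum at least $l$.

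**Markov Decision Processes.** Agent $i\in[n]$ has a finite MDP with initial state $s^i_0$ and a set $R_i$ of absorbing target states. Its stationary reference policy induces a successor distribution $P^{\mathcal S}_i(s)$ at each state $s$. The variable $X_i\in\{0,1\}$ indicates whether agent $i$ reaches $R_i$. The divergence of a single-agent policy is the KL divergence of its path distribution from that of the reference policy.

Let $r_i(K)$ be the supremum of $\Pr(X_i=1)$ over history-dependent single-agent policies with divergence at most $K$. The following fact is essentially from [2], and we include a proof in Section 8.1.

**Lemma 1.** *The function $r_i$ is concave, nondecreasing, and right-continuous on $[0,\infty)$. Each value $r_i(K)$ is the optimum of a convex program in the occupancy measures of agent $i$, and a stationary policy attains it.*

**Poisson Constants.** For $k\ge1$ and $\nu\in(0,1)$, define $\lambda_k(\nu)$ and $\rho_k(\nu)$ by
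$$\Pr\big(\mathrm{Poi}(\lambda_k(\nu))\ge k\big)=\nu,\qquad \rho_k(\nu)=\frac1{\Pr\big(\mathrm{Poi}(\lambda_k(\nu))=k-1\big)} .$$
Then $\rho_k(\nu)\ge 1/(1-\nu)$, with equality for $k=1$. For fixed $\nu$, the central limit theorem and Stirling's formula give $\rho_k(\nu)=\Theta(\sqrt k)$.

## 3 Problem Formulation

A *task* is a nonconstant monotone function $g:\{0,1\}^n\to\{0,1\}$, and the team succeeds if $g(X)=1$. The *$k$-quorum* task requires $\sum_iX_i\ge k$. The task in [1] is the case $k=1$.

The agents move simultaneously. A *centralized policy* $\sigma$ draws each joint action from a distribution that may depend on the entire joint history. Given the history and the joint action, the agents' transitions are independent. We write $\Gamma^\sigma$ for the distribution of the joint state path, and $\Gamma^{\mathcal S}$ for this distribution under the reference policies. A *shotgun policy* is a tuple of stationary single-agent policies that use independent randomness.

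The supervisor observes the states of all agents. Let $s_{\le t}$ be the joint state history. We define the detectability of agent $i$ as
$$D_i(\sigma)=\sum_{t\ge0}\mathbb E\,\mathrm{KL}\Big(\Gamma^\sigma\big(s^i_{t+1}\mid s_{\le t},(s^j_{t+1})_{j\ne i}\big)\,\Big\|\,P_i^{\mathcal S}(s^i_t)\Big).$$
By the chain rule, $D_i$ is the least divergence from $\Gamma^\sigma$ to a path distribution in which agent $i$ is honest, meaning that it draws each move from $P_i^{\mathcal S}$ with fresh randomness.

Define $d_i(\sigma)$ in the same way, with $j<i$ in place of $j\ne i$. Convexity and the chain rule give
$$d_i(\sigma)\le D_i(\sigma),\qquad \sum_i d_i(\sigma)=\mathrm{KL}(\Gamma^\sigma\|\Gamma^{\mathcal S}). \tag{1}$$

For a shotgun policy, both $d_i$ and $D_i$ equal the single-agent divergence used in [1]. For centralized policies, the conditioning matters. Two agents who should each land with probability $1/2$ can share a coin so that exactly one lands. Each path alone looks honest, but the pair does not.

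**Problem 1** (*Centralized Deceptive Policy Synthesis*). Given MDPs, reference policies, target sets, a task $g$, and a threshold $\nu\in(0,1)$, compute
$$K_{\max}(\nu)=\inf_\sigma\Big\{\max_{i\in[n]}D_i(\sigma)\;:\;\Pr\nolimits^\sigma(g(X)=1)\ge\nu\Big\}.$$

We write $K_{\rm tot}(\nu)$ for the optimal value when the objective is instead $\mathrm{KL}(\Gamma^\sigma\|\Gamma^{\mathcal S})$. We write $K_{\rm sg}(\nu)$ for the value of Problem 1 restricted to shotgun policies, which for $k=1$ is the worst-case synthesis problem of [1]. The *price of decentralization* of $(g,\nu)$ is the supremum of $K_{\rm sg}(\nu)/K_{\max}(\nu)$ over instances with task $g$ and $0<K_{\max}(\nu)<\infty$.

**Running Example.** An intruder needs one of two drones to land at its site, with $\nu=0.6$. Weather forces drone 1 down at the site with probability $0.5$, whatever it does. One step later, drone 2 chooses its own probability of landing there, and its reference value is $0.1$. A shotgun policy must raise this value to $0.2$. A centralized policy can do so only when drone 1 has missed, which halves the divergence.

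## 4 Guarantees for Shotgun Policies

We call a pair $(k,\nu)$ *admissible* if $k=1$, or if
$$\nu>\tfrac12\quad\text{and}\quad \rho_k(\nu)\big(\sqrt\nu-\sqrt{1-\nu}\big)^2\ge1. \tag{2}$$
Since $\rho_k(\nu)\ge1/(1-\nu)$, every pair with $\nu\ge4/5$ is admissible. For each $\nu>1/2$, all sufficiently large $k$ give admissible pairs.

**Theorem 1.** *Consider the $k$-quorum task and $\nu\in(0,1)$. Let $\rho=\rho_k(\nu)$ if $(k,\nu)$ is admissible. Otherwise, let $\rho=\max\{\rho_k(1-a),\,9/\nu^2\}$ with $a=\min\{1-\nu,\nu/3\}$. Suppose a centralized policy $\sigma$ succeeds with probability at least $\nu$ and has $d_i(\sigma)<\infty$ for all $i$. Then some shotgun policy $\pi$ succeeds with probability at least $\nu$ and satisfies*
$$D_i(\pi)\le\rho\,d_i(\sigma)\quad\text{for every } i\in[n].$$

By (1), the theorem bounds the loss in the total divergence and in every monotone norm of $(D_i)_{i=1}^n$. In particular,
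$$K_{\max}(\nu)\le K_{\rm sg}(\nu)\le\rho\,K_{\max}(\nu). \tag{3}$$
The value $K_{\rm sg}(\nu)$ is the least $K$ with $t_k(r_1(K),\dots,r_n(K))\ge\nu$. The line search of [1], with $t_k$ in place of $t_1$, therefore solves Problem 1 within the factor $\rho$, up to numerical tolerance. Each of its steps solves $n$ single-agent convex programs.

The proof uses two lemmas. The first compares any centralized policy with independent coins. Given weights $\alpha_i\ge0$, set
$$p_i=\sup_{K\ge0}\,\big(r_i(K)-\alpha_iK\big)\in[0,1]. \tag{4}$$

**Lemma 2.** *Let $\psi:\{0,1\}^n\to\mathbb R$ be nonincreasing, and suppose that changing one coordinate changes $\psi$ by at most 1. Let $\Psi$ be its multilinear extension. Every centralized policy with finite $d_1,\dots,d_n$ satisfies*
$$\Psi(p)\le\mathbb E\,\psi(X)+\sum_i\alpha_id_i .$$

The second lemma bounds how far we must raise these coins to meet the threshold. Define the shortfall $\Lambda(p)=\sum_{l=1}^k(\nu-t_l(p))_+$.

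**Lemma 3.** *Let $\rho$ be as in Theorem 1. If $p\le q$ in $[0,1]^n$ and $t_k(q)=\nu$, then $\|q-p\|_1\le\rho\,\Lambda(p)$.*

We prove the lemmas in Sections 8.1 and 8.2.

*Proof of Theorem 1.* Fix $\zeta>0$, and give agent $i$ the budget $K_i=\rho d_i+\zeta$. Let $q_i=r_i(K_i)$, and let $\alpha_i\ge0$ be a supergradient of $r_i$ at $K_i$. With these weights, (4) gives $p_i=q_i-\alpha_iK_i$.

The indices $l\in[k]$ with $t_l(p)<\nu$ form a set $I$. Apply Lemma 2 to
$$\psi(x)=\sum_{l\in I}\mathbb 1\Big\{\sum_ix_i<l\Big\}.$$
We have $\Psi(p)=\sum_{l\in I}(1-t_l(p))$ and $\mathbb E\psi(X)\le|I|(1-\nu)$. Hence
$$\Lambda(p)\le\sum_i\alpha_id_i\le\frac{\|q-p\|_1}{\rho}.$$

If $t_k(q)<\nu$, raise $q$ to a vector $q'$ with $t_k(q')=\nu$. Then $\|q'-p\|_1>\|q-p\|_1\ge\rho\Lambda(p)$, which contradicts Lemma 3. Thus $t_k(q)\ge\nu$. Letting $\zeta\downarrow0$ and applying Lemma 1 gives the required stationary policies. $\square$

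### 4.1 On Reference Policy Synthesis

Inequality (3) holds for every choice of reference policies. The supervisor may therefore use $K_{\rm sg}(\nu)/\rho$ as a certificate. In any team that meets the threshold, however it communicates, some agent has at least this detectability. Moreover, reference policies that maximize $K_{\rm sg}(\nu)$, as sought in [1], are within the factor $\rho$ of optimal against centralized teams.

## 5 Hardness of Improving on Shotgun Policies

Instances have rational probabilities written in binary, and $n$ is part of the input. Besides quorums, we consider the *two-target task* $X_1\wedge(X_2\vee\dots\vee X_n)$, in which one agent must reach a first target and any other agent must reach a second.

**Theorem 2.** *Fix $k\ge1$, a rational $\nu\in(0,1)$, and $1\le\rho<\rho_k(\nu)$. There is a constant $\eta>0$ such that, given a $k$-quorum instance and a number $K\ge1$, it is NP-hard to distinguish*
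$$K_{\max}(\nu)\le K\qquad\text{from}\qquad K_{\max}(\nu-\eta)>\rho K .$$
*The same holds for $K_{\rm tot}$. For the two-target task, both statements hold for every constant $\rho\ge1$.*

For admissible pairs, Theorems 1 and 2 show that the approximation threshold of Problem 1 is exactly $\rho_k(\nu)$. The constant slack $\eta$ shows that numerical tolerance plays no role in this comparison.

We reduce from Label Cover in the following form [14–16]. An instance is a simple bipartite graph $(U,V,E)$, in which all vertices of $U$ have the same degree, with maps $f_{uv}:[H]\to[L]$ for $uv\in E$. Labels $a_u\in[H]$ and $b_v\in[L]$ satisfy the edge $uv$ if $f_{uv}(a_u)=b_v$. For every $\delta>0$, there are constants $H,L$ for which it is NP-hard to distinguish two cases. In a YES instance, some labeling satisfies all edges. In a NO instance, every labeling satisfies at most $\delta|E|$ edges.

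The reduction uses *payers*, who are occasionally offered an expensive attempt at the target, and *scouts*, whose outcomes determine whether the attempt is needed. Earlier deadlines are rarer and more expensive. A scout that has prepared for the wrong deadline reports either too late or at a cost greater than the saving. Useful communication then requires a good labeling.

### 5.1 Construction

There are $m$ scouts, where $m$ is a constant, and $N=|U|$ payers, indexed by $U$. Scout $j$ holds a hidden independent coin $x_j$ with mean $\beta_j$, and it reaches its target exactly when $x_j=1$. For the two-target task, the scouts are agents 1 and 2.

Let $h_0(x)$ and $h_1(x)$ be the values of the task when no payer and exactly one payer succeed, respectively. Call $x$ *pivotal* if $h_0(x)<h_1(x)$, and set
$$\nu_0=\mathbb E\,h_0(x),\qquad\theta=\Pr(x\text{ is pivotal}).$$

Let $1/\varepsilon$ be a large integer, and take Label Cover with $\delta=\varepsilon/m$. Define the constants
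$$Q=m/\varepsilon,\qquad\gamma=\varepsilon Q^{-4L},\qquad\kappa_\ell=Q^{-2(\ell-1)}\quad(\ell\in[L]),$$
and the polynomially bounded quantities
$$J=|V|\big(1+\log(HL)\big),\qquad c=\lceil(m+1)J/\varepsilon\rceil,\qquad C=cN/\gamma .$$
Set $\omega=N$ for the objective $K_{\max}$, and $\omega=1$ for $K_{\rm tot}$.

At time 0, each payer $u$ chooses a label $a_u\in[H]$. There is then one phase for each $v\in V$, in a fixed order. A phase has an opening step followed by slots $1,\dots,L$ of two steps each.

1. In the opening step, each scout that has not revealed chooses a label in $[L]$. In the same step, each payer $u$ adjacent to $v$ that has never been activated is *activated at level* $\ell=f_{uv}(a_u)$ with probability $\gamma/(|E|\kappa_\ell)$.
2. In the first step of slot $\ell$, each such scout with label $\ell$ either waits or *reveals*. Revealing has price $C\kappa_\ell/(Q\omega)$. It moves the scout to its target if $x_j=1$, and to a failure state otherwise.
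3. In the second step of slot $\ell$, each payer activated at level $\ell$ in this phase either quits or *pays*. Paying has price $C\kappa_\ell$. It leads to the target with probability $\kappa_\ell$, and to a failure state otherwise. Quitting leads to a different failure state.

In one last step, the remaining scouts move according to their coins at no price, and the remaining payers fail. Target and failure states are absorbing. The other states record the time, the current label, and any activation level. In all steps not described above, an agent has a single action.

The reference policies choose labels uniformly, and they take an action of price $z$ with probability $2^{-z}$. All prices are polynomially bounded positive integers, so the construction takes polynomial time.

We record two properties. First, let $B_i$ be the expected total price of the actions of agent $i$, which we call its *bill*. Every centralized policy satisfies
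$$B_i-J\le d_i\le D_i\le B_i+J. \tag{5}$$
Indeed, the two actions at a priced decision have disjoint successors. If the action of price $z$ has conditional probability $y$, the step contributes the binary divergence of $y$ from $2^{-z}$, which lies in $[yz-1,yz+1]$. A label choice contributes between 0 and $\log(HL)$, and other steps contribute 0. Each agent has at most $|V|$ decisions of each kind.

Second, each edge causes an activation with conditional probability at most $\gamma Q^{2L}/|E|$. These bounds sum to at most $\varepsilon$, and
$$\Pr(\text{at least two activations})\le(\gamma Q^{2L})^2=\varepsilon\gamma. \tag{6}$$

### 5.2 Analysis

**Proposition 1.** *In a YES instance, some policy succeeds with probability at least $\nu_0+(1-\varepsilon)\theta\gamma$, gives each payer a bill of at most $\theta c$, and gives each scout a bill of at most $\varepsilon cN/(m\omega)$.*

*Proof.* Use a labeling that satisfies all edges. Every activation in phase $v$ then has level $b_v$. In the first phase with an activation, all scouts reveal in slot $b_v$. An activated payer pays exactly when $x$ is pivotal.

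Activations are independent of $x$. An edge therefore contributes at most $\theta C\gamma/|E|$ to its payer's bill, and at most $C\gamma/(Q\omega|E|)$ to each scout's bill. Each payer has $|E|/N$ edges, which gives the bounds on the bills.

For each edge, the probability that it causes the only activation, that $x$ is pivotal, and that the payer reaches its target is at least $(1-\varepsilon)\theta\gamma/|E|$. These events are disjoint from each other and from $\{h_0(x)=1\}$. $\square$

**Proposition 2.** *In a NO instance, suppose a policy succeeds with probability at least $\nu_0+(1-3\varepsilon)\theta\gamma$, and the scouts' bills sum to at most $mcN/\omega$. Then the payers' bills sum to at least $(1-7\varepsilon/\theta)cN$.*

*Proof.* Let $B$ be the sum of the payers' bills. Consider the first activated payer, breaking ties by index. Let $\mathcal A$ be the event that this payer exists, that it reaches its target, and that $x$ is pivotal. By (6), the team succeeds with probability at most $\nu_0+\Pr(\mathcal A)+\varepsilon\gamma$.

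Let $v$ and $\ell$ be the phase and level of this activation. When the payer decides, at least one of the following cases holds. We bound the contribution of each case to $\Pr(\mathcal A)$.

*Case 1. No scout has revealed.* The decision is then independent of $x$. A payment of $C\kappa_\ell$ produces $\mathcal A$ with probability $\theta\kappa_\ell$. This case contributes at most $\theta B/C$.

*Case 2. A scout revealed in an earlier phase.* Every reveal has price at least $CQ^{1-2L}/\omega$. By Markov's inequality, some scout reveals with probability at most $m\gamma Q^{2L-1}\le\varepsilon$. Given the history and the actions at the opening step of phase $v$, a neighbor of $v$ is activated in that step and then reaches its target with probability at most $\gamma/|E|$. Summing over edges, this case contributes at most $\varepsilon\gamma$.

*Case 3. A scout chose label $\ell$ in phase $v$.* In every execution, the payers' labels and the labels of any one scout form a partial labeling. Hence at most $m\delta|E|=\varepsilon|E|$ edges are satisfied by some scout. Whether an edge is satisfied is determined before its activation is drawn. The bound $\gamma/|E|$ from Case 2 thus applies, and this case contributes at most $\varepsilon\gamma$.

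*Case 4. A scout revealed in phase $v$ before slot $\ell$.* That reveal has price at least $C\kappa_{\ell-1}/(Q\omega)=QC\kappa_\ell/\omega$, while the payer succeeds with probability at most $\kappa_\ell$. This case contributes at most
$$\frac{\omega}{QC}\cdot\frac{mcN}{\omega}=\varepsilon\gamma .$$

Together, the cases give $(1-3\varepsilon)\theta\gamma\le\theta B/C+4\varepsilon\gamma$. The claim follows from $C\gamma=cN$ and $\theta\le1$. $\square$

*Proof of Theorem 2.* We first choose the coins. For the $k$-quorum task, give all scouts a common mean $\beta$. Let $\beta^*$ solve $\Pr(\mathrm{Bin}(m,\beta^*)\ge k)=\nu$, and let $\theta^*=\Pr(\mathrm{Bin}(m,\beta^*)=k-1)$. As $m\to\infty$, we have $\theta^*\to1/\rho_k(\nu)$. Fix $m\ge k$ with $\rho\theta^*<1$.

For small $\varepsilon$, the intermediate value theorem gives $\beta\in(0,\beta^*)$ with $\nu_0+(1-\tfrac32\varepsilon)\theta\gamma=\nu$. A nearby rational $\beta$ satisfies
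$$\nu_0+(1-2\varepsilon)\theta\gamma\le\nu\le\nu_0+(1-\varepsilon)\theta\gamma. \tag{7}$$
As $\varepsilon\to0$, (7) forces $\beta\to\beta^*$ and $\theta\to\theta^*$. Fix $\varepsilon$ such that
$$\rho(\theta+2\varepsilon)<1-10\varepsilon/\theta, \tag{8}$$
and let $\eta=\varepsilon\theta\gamma$. None of these constants depends on the graph.

For the two-target task, $\nu_0=\beta_1\beta_2$ and $\theta=\beta_1(1-\beta_2)$. Fix a rational $\beta_2\in(\nu,1)$ such that $\theta^*=\nu(1-\beta_2)/\beta_2$ is below $1/\rho$. Tuning $\beta_1$ as above again gives (7) and (8).

For $K_{\max}$, let $K=(\theta+2\varepsilon)c$. In a YES instance, Proposition 1 with (5) and (7) gives $K_{\max}(\nu)\le K$. In a NO instance, take any policy with success probability at least $\nu-\eta$. By Proposition 2, either some scout has a bill above $c$, or some payer has a bill of at least $(1-7\varepsilon/\theta)c$. By (5) and (8),
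$$K_{\max}(\nu-\eta)\ge(1-8\varepsilon/\theta)c>\rho K .$$

For $K_{\rm tot}$, let $K=(\theta+2\varepsilon)cN$. By (1) and (5), the total divergence differs from the sum of all bills by at most $(N+m)J\le\varepsilon cN$. The propositions give $K_{\rm tot}(\nu)\le K$ in a YES instance, and $K_{\rm tot}(\nu-\eta)\ge(1-8\varepsilon/\theta)cN>\rho K$ in a NO instance. $\square$

The hardness also applies to an intruder who only acts and never computes a value.

**Corollary 1.** *Take $k,\nu,\rho$ as in Theorem 2, and $\eta$ from its proof. Suppose a randomized polynomial-time algorithm maps a $k$-quorum instance and a joint history to a joint action. Suppose also that, whenever $K_{\max}(\nu)<\infty$, the resulting policy succeeds with probability at least $\nu-\eta$ and has $\max_iD_i\le\rho K_{\max}(\nu)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* All constructed instances have $K_{\max}(\nu)<\infty$, since always paying meets the threshold. The algorithm's largest bill is at most $\rho(\theta+2\varepsilon)c+\varepsilon c$ in a YES instance, and at least $(1-7\varepsilon/\theta)c$ in a NO instance. Prices and the horizon are polynomially bounded, so polynomially many simulations estimate every bill within $\varepsilon c$ with high probability. By (8), these estimates separate the two cases. $\square$

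## 6 General Team Tasks

We now determine the tasks for which shotgun policies have any multiplicative guarantee. An agent is *relevant* if $g$ depends on its coordinate.

**Theorem 3.** *Fix $\nu\in(0,1)$. A task has a finite price of decentralization if and only if it is a quorum task on its relevant agents. For the $k$-quorum task, the supremum of the price over $n$ is at least $\rho_k(\nu)$ and is $\Theta(\sqrt k)$, with constants depending on $\nu$. It equals $\rho_k(\nu)$ when $(k,\nu)$ is admissible.*

The lower bounds generalize the running example. A coordinated agent deviates only when its outcome decides the task, whereas a shotgun agent cannot tell when that happens. In any task other than a quorum, an agent can be necessary for meeting the threshold and yet decisive with arbitrarily small probability. We give the proof in Section 8.3.

## 7 Conclusion

We compared shotgun policies with fully coordinated deception. When one agent must reach a target, the worst-case value of coordination is exactly $1/(1-\nu)$, and this is also the threshold of efficient approximation unless P = NP. The same holds for quorum tasks at admissible thresholds, with a Poisson constant. Other monotone tasks have an unbounded price of decentralization.

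Two questions remain open. We did not determine the exact constant for pairs $(k,\nu)$ that are not admissible. Also, the slack $\eta$ in Theorem 2 is a small constant, and we did not determine the best ratio when the team may miss its threshold by a prescribed larger amount.

## 8 Appendix

### 8.1 Single-Agent Values and Centralized Policies

*Proof of Lemma 1.* We omit the index $i$. Monotonicity is immediate. Concavity follows by mixing two policies at time 0, since KL divergence is convex.

Let $T$ be the set of states that are transient under the reference policy, and let $\tau$ be the exit time from $T$. A policy with finite divergence uses only transitions of positive reference probability. After $\tau$, it therefore stays in one closed class of the reference chain. Targets are absorbing, so $s_\tau$ determines $X$. If $s_0\notin T$, then $r$ is constant and the reference policy attains it, so assume $s_0\in T$.

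Under the reference policy, $\mathbb E^{\mathcal S}2^{z\tau}<\infty$ for some $z>0$. For a policy with divergence at most $K$, the Donsker-Varadhan inequality gives $z\,\mathbb E\tau\le K+\log\mathbb E^{\mathcal S}2^{z\tau}$. Its occupancy measure $x=(x_{s,a})_{s\in T}$ is thus bounded in terms of $K$. This measure satisfies the flow equations, and $\Pr(X=1)$ is linear in $x$. Let $x_s=\sum_ax_{s,a}$, and let $\mu_s$ be the successor distribution under the action probabilities $x_{s,a}/x_s$. By Jensen's inequality, the convex and lower semicontinuous function
$$\mathrm{KL}(x)=\sum_{s\in T}x_s\,\mathrm{KL}\big(\mu_s\,\|\,P^{\mathcal S}(s)\big)$$
is at most $K$.

Conversely, let $x$ be any nonnegative solution of the flow equations. Use the action probabilities $x_{s,a}/x_s$ where $x_s>0$, and the reference policy elsewhere. The occupancy measure of this stationary policy is the least nonnegative solution of its own flow equations, so it is at most $x$. Both measures send total flow 1 out of $T$, so their exit flows agree. The policy thus has the reachability probability prescribed by $x$ and divergence at most $\mathrm{KL}(x)$.

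This correspondence gives the convex program. For attainment and right-continuity, take budgets decreasing to $K$ and asymptotically optimal policies for these budgets. Their occupancy measures are bounded, and any limit point is feasible for the budget $K$. $\square$

*Proof of Lemma 2.* Let $W_i(s)$ be the supremum, over single-agent policies that start at $s$ and have finite divergence, of the reachability probability minus $\alpha_i$ times the divergence. Then $0\le W_i\le1$, $W_i=1$ on $R_i$, and $W_i(s_0^i)=p_i$.

Let $\mu$ be a mixture of the successor distributions of the actions at $s$, with finite divergence from $P_i^{\mathcal S}(s)$. Following $\mu$ for one step and then acting nearly optimally shows that
$$\sum_{s'}\mu(s')W_i(s')-W_i(s)\le\alpha_i\,\mathrm{KL}\big(\mu\,\|\,P_i^{\mathcal S}(s)\big). \tag{9}$$

Expose the joint path one transition at a time, ordered by time and then by agent. Track the potential $\Psi(W_1(s^1),\dots,W_n(s^n))$, where $s^i$ is the last exposed state of agent $i$. Transitions are independent given the history and the joint action. Hence the conditional distribution $\mu$ of the next exposed state is a mixture of the kind in (9).

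The function $\Psi$ is affine in coordinate $i$, with slope in $[-1,0]$. By (9), exposing a transition of agent $i$ therefore lowers the potential in conditional expectation by at most $\alpha_i\mathrm{KL}(\mu\|P_i^{\mathcal S}(s^i))$. Summing up to time $t$ gives
$$\Psi(p)\le\mathbb E\,\Psi\big(W_1(s_t^1),\dots,W_n(s_t^n)\big)+\sum_i\alpha_id_i .$$
Since $W_i\ge\mathbb 1_{R_i}$, the potential at time $t$ is at most $\psi\big((\mathbb 1_{R_i}(s^i_t))_{i=1}^n\big)$. This bounded variable converges to $\psi(X)$ as $t\to\infty$. $\square$

### 8.2 Inequalities for Sums of Bernoulli Variables

**Lemma 4.** *Let $Y$ be a finite sum of independent Bernoulli variables, let $j\le k-1$ be an integer, and let $0<a\le1/2$. If $\Pr(Y\le j)\ge a$ and $\Pr(Y\ge j)\ge a$, then $\Pr(Y=j)\ge1/\rho_k(1-a)$.*

*Proof.* By adding Bernoulli variables of mean 1, we may assume $j=k-1$. Let $s=\Pr(Y=j)$ and $\lambda=\lambda_k(1-a)$. Write $h(w)$, $F(w)$, and $G(w)$ for the probabilities that $\mathrm{Poi}(w)$ is equal to $j$, at most $j$, and at least $j$. Then $F(\lambda)=a$, and we must show that $s\ge h(\lambda)$.

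The support of $Y$ is an interval of integers that contains $j$. If $\Pr(Y=j-1)=0$, then $s=\Pr(Y\le j)\ge a\ge h(\lambda)$. We may thus assume $j\ge1$ and $\Pr(Y=j-1)>0$.

We first compare the two Poisson tails. The function $h$ increases on $[0,j]$ and decreases afterward. For $0<y\le h(j)$, let $w_-\le j\le w_+$ solve $h(w)=y$. We claim that
$$G(w_-)\le F(w_+). \tag{10}$$
Both sides tend to 0 with $y$. The identities $G'=(j/w)h$, $F'=-h$, and $h'=(j/w-1)h$ give, for $y<h(j)$,
$$\frac{d\,G(w_-)}{dy}=\frac1{1-w_-/j},\qquad\frac{d\,F(w_+)}{dy}=\frac1{1-j/w_+}.$$
The equality $h(w_-)=h(w_+)$ says that $j$ is the logarithmic mean of $w_-$ and $w_+$. This mean is at least the geometric mean, so $w_-/j\le j/w_+$. Integrating proves (10).

At $y=h(j)$, (10) and $F(j)+G(j)>1$ give $F(j)>1/2$. Hence $\lambda>j$. Let $\lambda_-<j$ satisfy $h(\lambda_-)=h(\lambda)$. By (10), $G(\lambda_-)\le a$.

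The generating polynomial of $Y$ has only real roots. Newton's inequalities therefore imply that $i!\Pr(Y=i)$ is log-concave in $i$. With $w=js/\Pr(Y=j-1)$, log-concavity gives
$$\Pr(Y=i)\le\frac{s}{h(w)}\Pr(\mathrm{Poi}(w)=i)\qquad\text{for all }i .$$
Summing over all $i$, over $i\le j$, and over $i\ge j$ yields
$$h(w)\le s,\qquad a\le s\,\frac{F(w)}{h(w)},\qquad a\le s\,\frac{G(w)}{h(w)} .$$

If $\lambda_-\le w\le\lambda$, the first inequality gives $s\ge h(\lambda)$. The ratio $F/h$ is decreasing and $G/h$ is increasing, as their expansions in powers of $w$ show. If $w>\lambda$, the second inequality thus gives $a\le sa/h(\lambda)$. If $w<\lambda_-$, the third gives the same bound. $\square$

*Proof of Lemma 3.* Move from $p$ to $q$ by raising one coordinate at a time at unit speed. Let $\tau\in[0,\Delta]$ be the elapsed time, where $\Delta=\|q-p\|_1$. Each $t_l$ is continuous, nondecreasing, and piecewise linear in $\tau$. Its slope is $\Pr(Y=l-1)$, where $Y$ is the sum of the coins that are not moving.

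For $k=1$, the slope of $t_1$ is $\Pr(Y=0)\ge1-t_1\ge1-\nu$, which proves the claim.

For $k\ge2$, we choose $0<a<b<\nu$ with $a\le1-\nu$ and
$$\rho\ge\rho_k(1-a),\qquad\rho\ge\frac{b-a+1-\nu}{(b-a)(\nu-b)}. \tag{11}$$
For an admissible pair, take $a=1-\nu$ and $b=\sqrt{\nu(1-\nu)}$. The fraction then equals $(\sqrt\nu-\sqrt{1-\nu})^{-2}$, so (2) gives (11). Otherwise, take $a=\min\{1-\nu,\nu/3\}$ and $b=2\nu/3$, for which the fraction is at most $9/\nu^2$. In both cases $a<1/2$.

Let $\tau_0=0$ and $\tau_k=\Delta$. For $0<l<k$, let $\tau_l$ be the first time at which $t_l\ge\nu$. These times are nondecreasing in $l$. If $\tau_{l-1}<\tau_l$, then $t_l\le\nu\le t_{l-1}$ between these times, and $t_l(\tau_l)=\nu$. It suffices to show for each such interval that
$$\tau_l-\tau_{l-1}\le\rho\,\big(\nu-t_l(\tau_{l-1})\big), \tag{12}$$
since the right side is at most $\rho(\nu-t_l(p))_+$.

Whenever $a\le t_l\le\nu$, we have $\Pr(Y\ge l-1)\ge t_l\ge a$ and $\Pr(Y\le l-1)\ge1-t_l\ge a$. By Lemma 4 and (11), the slope of $t_l$ is then at least $1/\rho$. This proves (12) if $t_l(\tau_{l-1})\ge a$.

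Otherwise, let $\tau'$ be the first time at which $t_l=b$. The slope bound gives $\tau_l-\tau'\le\rho(\nu-b)$. On $[\tau_{l-1},\tau']$, the slope of $t_{l-1}+t_l$ is
$$\Pr\big(Y\in\{l-2,l-1\}\big)\ge t_{l-1}-t_l\ge\nu-b .$$
On this interval, $t_{l-1}$ increases by at most $1-\nu$, and $t_l$ increases by $z=b-t_l(\tau_{l-1})\ge b-a$. By (11),
$$\tau'-\tau_{l-1}\le\frac{z+1-\nu}{\nu-b}\le\rho z .$$
Adding the two bounds gives (12). $\square$

### 8.3 Classification of Tasks

*Proof of Theorem 3.* The upper bounds follow from Theorem 1. If some agents are irrelevant, its proof applies with $\psi$ depending only on the relevant coordinates. The other agents receive weight $\alpha_i=0$ and keep their reference policies.

For the lower bounds, fix an agent $j$. Let every other agent $i$ have no choices and reach its target in the first step with probability $\beta_i$, failing otherwise. Let $\nu_0$ and $\nu_1$ be the success probabilities when $X_j$ is fixed to 0 and to 1. We claim that
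$$\nu_0<\nu<\nu_1\quad\text{implies that the price is at least}\quad\frac1{\nu_1-\nu_0}. \tag{13}$$

Set $y=(\nu-\nu_0)/(\nu_1-\nu_0)$. In the second step, agent $j$ chooses between its target and a failure state, and its reference policy chooses the target with probability $y/2$. A shotgun policy must choose the target with probability at least $y$, so $K_{\rm sg}(\nu)$ is the binary divergence of $y$ from $y/2$. A centralized policy can use $y$ only when $X_j$ decides the task, and follow the reference otherwise. This policy meets the threshold and has $D_j=(\nu_1-\nu_0)K_{\rm sg}(\nu)$, with $D_i=0$ for $i\ne j$. The reference policies miss the threshold, so (1) and data processing give $K_{\max}(\nu)>0$. This proves (13).

For the $k$-quorum task, take $\beta_i=\lambda/n$, with $\lambda$ slightly below $\lambda_k(\nu)$. Then $\nu_0<\nu<\nu_1$ for large $n$, and $\nu_1-\nu_0\to\Pr(\mathrm{Poi}(\lambda)=k-1)$. Letting $\lambda\uparrow\lambda_k(\nu)$ gives the lower bound $\rho_k(\nu)$.

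Finally, suppose $g$ is not a quorum on its relevant agents. A nonconstant symmetric monotone function is a quorum, so $g$ changes under a swap of two relevant agents $i$ and $j$. We may name them so that, for some assignment $z$ to the other agents, $g=1$ at $(X_i,X_j)=(1,0)$ and $g=0$ at $(0,1)$. By monotonicity, $g=X_i$ under $z$.

Give the other agents probabilities in $(0,1)$ within $\zeta$ of $z$. Both $\nu_0$ and $\nu_1$ are then within $n\zeta$ of $\beta_i$. For small $\zeta$, continuity gives $\beta_i\in(0,1)$ with $(\nu_0+\nu_1)/2=\nu$. Agent $j$ is relevant and all probabilities lie in $(0,1)$, so $0<\nu_1-\nu_0\le2n\zeta$. By (13), the price is at least $1/(2n\zeta)$, which is unbounded as $\zeta\to0$. $\square$

## References

1. Probine, C., Karabag, M.O., Topcu, U.: A decentralized shotgun approach for team deception. arXiv:2406.17160 (2024)
2. Karabag, M.O., Ornik, M., Topcu, U.: Deception in supervisory control. IEEE Transactions on Automatic Control 67(2) (2022). See also arXiv:1902.00590
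3. Bernstein, D.S., Givan, R., Immerman, N., Zilberstein, S.: The complexity of decentralized control of Markov decision processes. Mathematics of Operations Research 27(4) (2002)
4. Jonáš, M., Kučera, A., Kůr, V., Mačák, J., Řehák, V.: Multiagent stochastic shortest path problem. arXiv:2605.06056 (2026)
5. Bhustali, P., Morato, P.G., Papakonstantinou, K.G., Andriotis, C.P.: The price of decentralization in managing engineering systems through multi-agent reinforcement learning. arXiv:2603.11884 (2026)
6. Whittle, P.: Multi-armed bandits and the Gittins index. Journal of the Royal Statistical Society B 42(2) (1980)
7. Brown, D.B., Smith, J.E.: Optimal sequential exploration: Bandits, clairvoyants, and wildcats. Operations Research 61(3) (2013)
8. Chawla, S., Christou, D., Harlev, A., Scully, Z.: Combinatorial selection with costly information. arXiv:2412.03860 (2024)
9. Chawla, S., Christou, D., Dang, T.: Commitment gap via correlation gap. arXiv:2508.20246 (2025)
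10. Marton, K.: A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory 32(3) (1986)
11. Chawla, S., Devanur, N., Lykouris, T.: Static pricing for multi-unit prophet inequalities. Operations Research 72(4) (2024)
12. Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of optimal queuing network control. Mathematics of Operations Research 24(2) (1999)
13. Papadimitriou, C., Pollner, T., Saberi, A., Wajc, D.: Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In: ACM Conference on Economics and Computation (2021)
14. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM 45(3) (1998)
15. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing 27(3) (1998)
16. Feige, U.: A threshold of ln n for approximating set cover. Journal of the ACM 45(4) (1998)
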